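# Condition Numbers of Random Delta-Rule Triangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delta-rule linear transformers invert one unit triangular matrix per chunk, and the precision this requires is governed by its condition number. The available bound is $n^2$ for chunk length $n$. We ask for the typical value, and determine it exactly for independent, well-spread keys in dimension $d$. When $n/d$ converges, both extreme singular values converge. Their limits solve one elementary equation for DeltaNet, and are given by a planar differential equation for Gated DeltaNet. For $n=d$ and learning rate $\beta=1$, the condition number tends to approximately $5.04$. As a function of $n/d$, the DeltaNet limit grows linearly for $\beta<2$, quadratically for $\beta=2$, and exponentially for $\beta>2$. We also find exactly how much decay keeps the limit bounded. For spherical keys and $\beta\le2$, the formula is asymptotically exact for every head dimension. For comparison, we show that the worst case has order $n^{3/2}$.

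## 1 Introduction

DeltaNet [2, 3], Gated DeltaNet (GDN) [4] and Kimi Delta Attention (KDA) [5] process their input in chunks. A chunk has unit keys $k_1,\dots,k_n\in\mathbb R^d$, learning rates $\beta_i$, and decay vectors $a_i\in(0,1]^d$. Its tokens interact through the inverse of the lower triangular matrix
$$
A_{ii}=1,\qquad A_{ij}=\beta_i\,k_i^\top\operatorname{diag}(a_{j+1}\odot\cdots\odot a_i)\,k_j\quad(i>j).\tag{1}
$$
For $\beta_i\in(0,1]$, Sobczyk et al. [1] call $A$ a *$\Delta$-matrix*. We also allow larger rates, since rates up to $2$ are used for state tracking [6].

### 1.1 Motivation and Contributions

Viswanath and Trefethen [7] showed that unit triangular matrices with independent Gaussian entries have exponentially large condition number $\kappa=\sigma_{\max}/\sigma_{\min}$. The stability theory of [1] rests on the fact that $\Delta$-matrices avoid this growth. Extending an entrywise estimate of Su [8], it establishes $\kappa(A)\le n^2$.

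This compares an exact law for one family with an upper bound for the other, and it suggests a question: *what is the condition number of a random $\Delta$-matrix?* The answer enters the error bounds directly. For instance, the column-sweep bound in [1] contains the factor $\kappa^3$. Table 1 lists our answers.

*Table 1: Conditioning of the matrices in Eq. (1).*

| Keys | Rates and decay | Regime | $\kappa(A)$ | Refs. |
|---|---|---|---|---|
| Arbitrary | Any $\Delta$-matrix | All $n$ | At most $n^2$ | [1] |
| Arbitrary | Any $\Delta$-matrix | All $n$ | Worst case $\Theta(n^{3/2})$ | Prop. 2.1 |
| Well-spread | Constant $\beta$, no decay | $n/d\to\gamma$ | Explicit limit $\kappa_\beta(\gamma)$ | Thm. 3.1 |
| Well-spread | Random rates, scalar decay | $n/d\to\gamma$ | Limit given by an ODE | Thm. 3.2 |
| Spherical | Constant $\beta\le2$, no decay | Any $d=d(n)$ | $\sim\kappa_\beta(n/d)$ | Thm. 3.3 |

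The closest exact results concern independent entries. Dykema and Haagerup [9] found the limiting singular values of normalized triangular Gaussian matrices, with upper edge $\sqrt e$. Aagaard and Haagerup [10] treated shifts by a multiple of the identity. The entries of Eq. (1) are dependent, because they come from a Gram matrix, and we are not aware of an earlier formula for its edges. For $\beta=1$ without decay, Paige's work on Gram–Schmidt [11] gives the deterministic bound $\|I-A^{-1}\|\le1$. The integral in our formula is the inverse function of the $R$-transform of Ejsmont and Lehner's generalized tangent law [12], which describes a different, Hermitian model.

The proof uses a Riccati recursion, as in the robustness theory of the LMS filter [13]. We control it with a moving barrier, an idea from [14, 15], and move the barrier along characteristics, as is done for Dyson Brownian motion [16]. The ingredient specific to the delta rule is a determinant identity (Lemma A.1), which reduces the effect of each token to one scalar.

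## 2 Preliminaries

Throughout, $\|\cdot\|$ is the spectral norm, $K$ has rows $k_i^\top$, and $L$ is the strictly lower triangular part of $KK^\top$. Limits of random variables are in probability. Since $A$ has the eigenvalue $1$, we always have $\sigma_{\min}\le1\le\sigma_{\max}$.

### 2.1 Random model

**Definition 2.1 (Well-spread keys).** A random unit vector $k\in\mathbb R^d$ is *well-spread* if $\mathbb E\,kk^\top=I/d$ and, for all symmetric $X$ and all $p\ge2$,
$$
\big\|k^\top Xk-\operatorname{tr}(X)/d\big\|_{L^p}\le C_p\|X\|_F/d,\tag{2}
$$
with $C_p$ independent of $d$.

Normalized random sign vectors qualify by the Hanson–Wright inequality [17, Thm. 6.2.1]. So do *spherical* keys, which are uniform on the unit sphere. For these, apply the same inequality to a Gaussian vector and the traceless part of $X$, and use the independence of length and direction.

In the *random model* the keys are i.i.d. and well-spread. The rates are i.i.d., independent of the keys, with a fixed law $\nu$ supported on finitely many positive numbers. Every decay entry equals $a=e^{-\lambda/d}$, for a fixed $\lambda\ge0$.

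### 2.2 The worst case

As a baseline, we find the correct order in the bound of [1], including channel-wise decay. The argument is the usual energy estimate for LMS.

**Proposition 2.1.** *Every $n\times n$ $\Delta$-matrix has $\kappa(A)\le n\sqrt{n+1}$. Some have $\kappa(A)\ge\frac12\lfloor n/2\rfloor^{3/2}$.*

*Proof.* Column $j$ of $A^{-1}$ has entries $x_j=1$ and $x_i=-\beta_ik_i^\top s_i$ for $i>j$, where $s_j=0$ and $s_{i+1}=a_{i+1}\odot(s_i+x_ik_i)$. Thus $\|s_{j+1}\|\le1$ and, for $i>j$,
$$
\|s_i+x_ik_i\|^2=\|s_i\|^2-(2/\beta_i-1)x_i^2\le\|s_i\|^2-x_i^2 .
$$
Hence $\sum_{i>j}x_i^2\le1$ and $\|A^{-1}\|_F^2\le2n$. Also $\|A\|_F^2\le n(n+1)/2$, which gives the upper bound.

For the lower bound, use no decay. Give the first $m=\lfloor n/2\rfloor$ tokens key $e_1$ and rate $1$, so that $\|A\|\ge(m+1)/2$. Give the others key $e_2$ and rate $\epsilon$, except that the last has rate $1$. As $\epsilon\to0$, the norm of the last row of $A^{-1}$ tends to $\sqrt{n-m}$. ∎

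## 3 Analysis of the models

### 3.1 Constant rate without decay (DeltaNet)

Here $A=I+\beta L$. For $\sigma>\max(0,1-\beta/2)$ with $\sigma\ne1$, define
$$
G_\beta(\sigma)=\max_{0\le u\le h}\,(h-u)\int_0^u\frac{ds}{1+2cs+s^2},\qquad h=\frac{|\sigma-\sigma^{-1}|}{\beta},\quad c=\operatorname{sgn}(\sigma-1)\frac{2-\beta}{2\sigma}.\tag{3}
$$

**Theorem 3.1.** *Fix $\beta,\gamma>0$. The equation $G_\beta(\sigma)=\gamma$ has exactly two solutions $\sigma_-<1<\sigma_+$. For i.i.d. well-spread keys, as $d\to\infty$ and $n/d\to\gamma$,*
$$
\sigma_{\min}(A)\to\sigma_-,\qquad\sigma_{\max}(A)\to\sigma_+ .
$$
*The limiting condition number $\kappa_\beta(\gamma)=\sigma_+/\sigma_-$ is continuous in $\gamma$ and tends to $1$ as $\gamma\to0$. As $\gamma\to\infty$,*
$$
\kappa_\beta(\gamma)\sim\frac{4\beta\,\gamma}{\pi(2-\beta)}\ \ (\beta<2),\qquad
\kappa_2(\gamma)\sim\frac{16\gamma^2}{\pi^2},\qquad
\log\kappa_\beta(\gamma)\sim\frac{\beta(\beta-2)}2\,\gamma\ \ (\beta>2).
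$$

*Proof.* See Appendix B.4, which also identifies the whole limiting singular value distribution. ∎

The exponential growth of [7] therefore reappears when $\beta$ exceeds $2$, with $n/d$ in place of $n$.

### 3.2 Random rates and scalar decay (GDN)

Fix a trial value $z>0$, $z\ne1$, for a squared singular value, and put $\varsigma=\operatorname{sgn}(z-1)$. Define
$$
\begin{aligned}
D_\beta(Q,P)&=|z-1|-\beta^2zQ-P\,r_\beta(Q),\qquad r_\beta(Q)=1+\varsigma\beta(2-\beta)Q+\beta^2zQ^2,\\
H(Q,P)&=-\mathbb E_{\beta\sim\nu}\log D_\beta(Q,P)-2\lambda QP .
\end{aligned}\tag{4}
$$
The domain of $H$ is the open set $\Omega$ on which $D_\beta>0$ for all $\beta$ in the support of $\nu$. The *orbit* of $q>0$ is the solution of
$$
\dot Q=-H_P,\qquad\dot P=H_Q,\qquad(Q,P)(0)=(q,0),\tag{5}
$$
stopped at the first time $T(q)$ at which $Q=0$.

On the line $Q=0$ we have $\dot Q=-1/(|z-1|-P)<0$. So $T$ is smooth on the open set where it is defined, and $T'(0+)=|z-1|$. Let $(0,q_*)$ be the largest interval on which $T$ is defined and $T'>0$, and set
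$$
\Gamma(z)=\lim_{q\uparrow q_*}T(q)\in(0,\infty].
$$
The next theorem says that $\Gamma(z)$ is the value of $n/d$ at which the spectrum of $A^\top A$ reaches $z$.

**Theorem 3.2.** *In the random model, as $d\to\infty$ and $n/d\to\gamma\in(0,\infty)$,*
$$
\sigma_{\max}^2(A)\to z_+=\inf\{z>1:\Gamma(z)>\gamma\},\qquad
\sigma_{\min}^2(A)\to z_-=\sup\{z\in(0,1):\Gamma(z)>\gamma\}.
$$

*Proof.* See Appendices A and B.1–B.3. ∎

It is suggested in [1] that damping the off-diagonal entries should improve the conditioning. We can say exactly how much decay is needed.

**Corollary 3.1.** *For every $\gamma$ we have $0<z_-\le z_+<\infty$. The limiting condition number $\sqrt{z_+/z_-}$ stays bounded as $\gamma\to\infty$ if and only if*
$$
2\lambda>\max\{0,\ \mathbb E\,\beta(\beta-2)\}.
$$

*Proof.* See Appendix B.5. ∎

### 3.3 Arbitrary head dimension

We return to $A=I+\beta L$. For long chunks, the smallest singular value hardly depends on the keys.

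**Lemma 3.1.** *For any unit keys and $0<\beta\le2$,*
$$
1-\frac\beta2\le\sigma_{\min}(A)\le1-\frac\beta2+\frac{\beta d}{2n}.
$$
*For i.i.d. spherical keys and $\beta=2$, the matrices $A$ and $A^{-1}$ have the same law.*

*Proof.* Write $A=(1-\beta/2)I+(\beta/2)\hat A$ with $\hat A=I+2L$. The symmetric part of $\hat A$ is $KK^\top\succeq0$, which gives the lower bound.

Let $R_i=I-2k_ik_i^\top$ and $\tilde k_i=R_1\cdots R_{i-1}k_i$. The recurrence in Proposition 2.1 gives, for $i>j$,
$$
(\hat A^{-1})_{ij}=-2k_i^\top R_{i-1}\cdots R_{j+1}k_j=2\tilde k_i^\top\tilde k_j .
$$
So $\hat A^{-1}$ has the same form as $\hat A$, with unit keys $\tilde k_i$. Its symmetric part has trace $n$ and rank at most $d$. Hence $\|\hat A^{-1}\|\ge n/d$, which gives the upper bound. If the $k_i$ are i.i.d. spherical, then so are the $\tilde k_i$, by conditioning on the earlier keys. ∎

**Lemma 3.2.** *Let the keys be i.i.d. unit vectors with any law, and put $\Sigma=\mathbb E\,kk^\top$ and $\mu=n\|\Sigma\|$. Suppose that $\mu/\log^2(nd)\to\infty$, or that the keys are spherical and $\mu=n/d\to\infty$. Then $\|L\|/\mu\to2/\pi$.*

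*Proof.* See Appendix B.6. ∎

**Theorem 3.3.** *Fix $0<\beta\le2$ and take i.i.d. spherical keys. For every sequence $d=d(n)\ge1$,*
$$
\kappa(A)/\kappa_\beta(n/d)\to1\qquad(n\to\infty).
$$

*Proof.* It suffices to treat subsequences on which $n/d$ converges in $[0,\infty]$. Theorem 3.1 covers finite positive limits.

If $n/d\to0$, view $A$ as the trailing block of a matrix of the same type and of size $\lfloor\gamma d\rfloor$. Its singular values lie between the extreme ones of that matrix, and we let $\gamma\to0$.

If $n/d\to\infty$, Lemma 3.2 gives $\sigma_{\max}\sim2\beta n/(\pi d)$. Lemma 3.1 gives $\sigma_{\min}\to1-\beta/2$ for $\beta<2$, and $\sigma_{\min}^{-1}\sim4n/(\pi d)$ for $\beta=2$. These match the asymptotics in Theorem 3.1. ∎

## 4 Evaluating the limits

At $\gamma=1$ and $\beta=1$, Eq. (3) gives $\sigma_-\approx0.550$, $\sigma_+\approx2.771$ and $\kappa_1(1)\approx5.04$. For reflections it gives $\kappa_2(1)\approx22.5$. These are evaluations of the formula, not simulations. At $n=d=128$, the bound $n^2$ equals $16384$.

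The accuracy tests of [1] normalize vectors drawn uniformly from $[0,1]^d$. These keys are not well-spread. Their matrix $\Sigma$ has the all-ones vector as its top eigenvector, and $\|\Sigma\|\to(1/2)^2/(1/3)=3/4$ as $d\to\infty$. Take $\beta=1$, $d\to\infty$ and $\log d=o(\sqrt n)$. Lemmas 3.1 and 3.2 give
$$
\frac3{2\pi}-o(1)\le\frac{\kappa(A)}n\le\frac3\pi+o(1),
$$
and the upper value is the limit when $d=o(n)$.

At this rate no keys can exceed $(4/\pi+o(1))n$, because $\sigma_{\min}\ge1/2$ and $A$ is entrywise dominated by the triangular all-ones matrix. The test matrices are thus within a constant factor of the worst conditioning possible at $\beta=1$.

## 5 Conclusion

For well-spread keys, the conditioning of DeltaNet and GDN chunks depends asymptotically on $n/d$, the rates and the decay, and we have computed this dependence. Two cases are not settled exactly. For channel-wise KDA decay we prove only the worst-case bound. For keys with a large common component and $n$ proportional to $d$, we determine $\kappa$ only up to a constant factor.

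## A State-space form and the determinant identity

With scalar decay, $y=Ax$ is computed by
$$
y_i=x_i+\beta_ik_i^\top s_i,\qquad s_{i+1}=a(s_i+x_ik_i),\qquad s_1=0 .
$$
We reveal the tokens from last to first. If the last $j$ tokens receive an incoming state $s$, their output is $A_jx+B_js$. Here $A_j$ is the trailing $j\times j$ block of $A$, and the rows of $B_j$ are keys multiplied by numbers in $(0,\beta_{\max}]$.

Put $S_j=\varsigma(zI-A_j^\top A_j)$, which is a principal submatrix of $S_n$. Our task is to decide whether $S_n\succ0$. If $S_j\succ0$, define $W_j$ by
$$
s^\top W_js=\max_x\ \varsigma\big(\|A_jx+B_js\|^2-z\|x\|^2\big),\quad\text{so that}\quad W_j=B_j^\top(\varsigma I+A_jS_j^{-1}A_j^\top)B_j,\tag{6}
$$
with $W_0=0$. Choosing $x=0$ when $\varsigma=1$, and zero output when $\varsigma=-1$, shows that
$$
W_j\succeq\min(1,z)\,\beta^2kk^\top\qquad(j\ge1),\tag{7}
$$
where $(\beta,k)$ is the first of the $j$ tokens.

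Call $Q\ge0$ *safe at step $j$* if $S_j\succ0$ and $I-QW_j\succ0$. By Schur complements, this means that the quadratic form
$$
F_j(g,x)=\|g\|^2+\varsigma\big(z\|x\|^2-\|A_jx+\sqrt Q\,B_jg\|^2\big)
$$
is positive definite. The determinant of this form is $Z_j(Q)=\det S_j\,\det(I-QW_j)$, with $Z_0=1$.

**Lemma A.1.** *Let $a^2Q$ be safe at step $j$, and let $(\beta,k)$ be the next token revealed. Put $V=a^2W_j$ and $\xi=k^\top V(I-QV)^{-1}k$. Assume that $D_\beta(Q,\xi)>0$ and, if $z>1$, that $\xi<z$. Then $Q$ is safe at step $j+1$, and*
$$
Z_{j+1}(Q)=Z_j(a^2Q)\,D_\beta(Q,\xi).
$$

*Proof.* Put $m=\beta^2Q(1+Q\xi)$ and $\rho=\beta Q\xi$. Expanding shows that
$$
\begin{aligned}
D_\beta(Q,\xi)&=(1-\varsigma m)(\varsigma z-\xi)-\varsigma(1+\rho)^2\\
&=(1-\varsigma m)(|z-1|-\xi-2\varsigma\rho-m)-\varsigma(\rho+\varsigma m)^2 .
\end{aligned}\tag{8}
$$
We have $1-\varsigma m>0$. This is clear for $\varsigma=-1$, and follows from the first line and the hypotheses for $\varsigma=1$.

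Eliminate the $j$ old inputs from $F_{j+1}$, which contributes the factor $\det S_j$. With $x_0$ the new input, the remaining form is
$$
\|g\|^2+\varsigma\big(zx_0^2-(x_0+\beta\sqrt Q\,k^\top g)^2\big)-(\sqrt Q\,g+x_0k)^\top V(\sqrt Q\,g+x_0k).
$$
Its matrix is
$$
\begin{pmatrix}U&-\sqrt Q\,v\\-\sqrt Q\,v^\top&|z-1|-k^\top Vk\end{pmatrix},\qquad U=I-QV-\varsigma\beta^2Q\,kk^\top,\quad v=Vk+\varsigma\beta k .
$$
Let $R=(I-QV)^{-1}$. Then $k^\top Rk=1+Q\xi$, so $U\succ0$ and $\det U=(1-\varsigma m)\det(I-QV)$. Moreover,
$$
k^\top Vk+Q\,v^\top Rv=\xi+2\varsigma\rho+m,\qquad\beta Q\,k^\top Rv=\rho+\varsigma m .
$$
By the Sherman–Morrison formula and the second line of Eq. (8), the Schur complement of $U$ equals $D_\beta(Q,\xi)/(1-\varsigma m)$. It is positive, and both claims follow. ∎

For $z>1$, Eq. (8) also gives $D_\beta(Q,z)\le0$. In that case every orbit has $P<z$ throughout.

## B Deferred proofs

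### B.1 Regular orbits

Along an orbit, consider the following equations with zero initial values:
$$
\begin{aligned}
\dot M&=H_{QQ}+2H_{QP}M+H_{PP}M^2,\\
\dot N&=H_{QQQ}+3H_{QQP}M+3H_{QPP}M^2+H_{PPP}M^3+3(H_{QP}+H_{PP}M)N .
\end{aligned}\tag{9}
$$
Call $q$ *regular* if $T(q)$ is defined and $M$ is finite on $[0,T(q)]$. Then $N$ is finite too, since its equation is linear. Regularity holds for small $q$ and is an open condition in $(q,z)$.

**Lemma B.1.** *(a) Suppose that regular points $q_i$ converge to $q>0$, that their orbits lie in one compact subset of $\Omega$, and that their durations and terminal values of $M$ are bounded. Then $q$ is regular.*

*(b) The smallest positive number that is not regular is $q_*$.*

*Proof.* (a) Since $H_{PP}=\mathbb E\,r_\beta^2/D_\beta^2\ge0$, we have $\dot M\ge-C\sqrt{1+M^2}$ on the compact set. So $\operatorname{arsinh}M(t)+Ct$ is nondecreasing, and the endpoint values bound $M$ uniformly. Pass to a subsequence on which the durations converge. The limit orbit has bounded $M$, has $Q\ge0$, and ends at $Q=0$. It cannot meet $Q=0$ earlier, since $\dot Q<0$ there.

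(b) Let $J=\partial_qQ$. Linearizing Eq. (5) shows that, while $M$ is finite,
$$
\partial_qP=MJ,\qquad\dot J=-(H_{QP}+H_{PP}M)J,\qquad J(0)=1 .
$$
Also $T'=-J(T)/\dot Q(T)$ has the sign of $J(T)$. Thus $T'>0$ at every regular point, and by openness $q_*$ is not regular. Note that $q_*$ is finite, because $(q,0)$ must lie in $\Omega$.

Suppose that the first non-regular point $q$ were smaller than $q_*$. Then $J(T(q))>0$, so the terminal values $\partial_qP/J$ stay bounded as we approach $q$ from below. This contradicts (a). ∎

### B.2 The random recursion follows a regular orbit

**Lemma B.2.** *Let $q$ be regular, $T=T(q)$, and $Q_j=Q(j/d)$. For every $r$, with probability $1-O(d^{-r})$, the point $Q_j$ is safe at step $j$ for all $j\le\min(n,dT)$. If $j=\lfloor dT\rfloor\le n$, then as $d\to\infty$,*
$$
\frac{\operatorname{tr}W_j}d\to P(T),\qquad\frac{\operatorname{tr}W_j^2}d\to M(T),\qquad-\frac{\log\det S_j}d\to\Phi:=\int_0^T(H+P\dot Q)\,dt .\tag{10}
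$$
*Moreover, $P\ge0$ along the orbit.*

*Proof.* Let $\phi_j=-d^{-1}\log Z_j$ and $Y_j(Q)=W_j(I-QW_j)^{-1}$. At safe points,
$$
Y_j\succeq0,\qquad\phi_j^{(l)}=(l-1)!\operatorname{tr}(Y_j^l)/d\quad(l\ge1).
$$
Write $X_j^l=\phi_j^{(l)}(Q_j)$ and $(X^1,X^2,X^3)=(P,M,N)$. Let $\tau$ be the first $j$ at which $Q_j$ is not safe, or $|X_j^l-X^l(j/d)|>d^{-1/7}$ for some $l\in\{1,2,3\}$.

We write $X\prec d^b$ if, for all $\epsilon,r>0$, we have $|X|\le d^{b+\epsilon}$ outside an event of probability $O(d^{-r})$, uniformly in $j$. In Steps 1–3 we condition on the last $j$ tokens and assume $j<\tau$.

*Step 1: moving the barrier.* At $Q_j$ we have $\operatorname{tr}Y_j^3=O(d)$, so $\|Y_j\|=O(d^{1/3})$. Also
$$
a^2Q_{j+1}-Q_j=d^{-1}(\dot Q-2\lambda Q)(j/d)+O(d^{-2}).
$$
Since $I-Q'W_j=(I-QW_j)(I-(Q'-Q)Y_j(Q))$, the point $a^2Q_{j+1}$ is safe at step $j$. Between the two points, the eigenvalues of $Y_j$ change by factors $1+o(1)$. On that interval $\phi_j^{(4)}=O(d^{1/3})$ and $\phi_j^{(5)}=O(d^{2/3})$.

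Put $\psi(Q)=\phi_j(a^2Q)$. Taylor's formula gives, for $l=1,2,3$,
$$
\psi^{(l)}(Q_{j+1})=X_j^l+\frac{(\dot Q-2\lambda Q)X_j^{l+1}-2l\lambda X_j^l}d+O(d^{(l-7)/3}).\tag{11}
$$
Likewise, $\psi^{(4)}(Q_{j+1})=X_j^4+O(d^{-1/3})$.

*Step 2: concentration.* Let $\xi(Q)=a^2k^\top Y_j(a^2Q)k$ for the new key $k$. Its derivative $\xi^{(l)}=l!\,a^{2l+2}k^\top Y_j^{l+1}k$ has mean $\psi^{(l+1)}$. We have $\operatorname{tr}Y_j^2=O(d)$, and $\operatorname{tr}Y_j^p=O(d^{p/3})$ for $p\ge3$. By Eq. (2), the fluctuations of $\xi,\xi',\xi'',\xi'''$ at $Q_{j+1}$ have all their $L^p$ norms of order, respectively,
$$
d^{-1/2},\qquad d^{-1/3},\qquad1,\qquad d^{1/3}.\tag{12}
$$
In particular $\xi=P(j/d)+o(1)$ outside an event of probability $O(d^{-r})$. Lemma A.1 then applies near $Q_{j+1}$. This point is safe at step $j+1$, and
$$
\phi_{j+1}(Q)=\psi(Q)+d^{-1}\ell(Q,\xi(Q)),\qquad\ell=-\log D_\beta .\tag{13}
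$$

*Step 3: the drift.* The first three derivatives of $\ell(Q,\xi(Q))$ are
$$
\begin{aligned}
&\ell_Q+\ell_P\xi',\\
&\ell_{QQ}+2\ell_{QP}\xi'+\ell_{PP}\xi'^2+\ell_P\xi'',\\
&\ell_{QQQ}+3\ell_{QQP}\xi'+3\ell_{QPP}\xi'^2+\ell_{PPP}\xi'^3+3(\ell_{QP}+\ell_{PP}\xi')\xi''+\ell_P\xi''' .
\end{aligned}
$$
Replace the argument $(Q_{j+1},\xi)$ of the partial derivatives by $(Q_j,X_j^1)$. In the last two lines, also replace $\xi'$ by $X_j^2$. By Eq. (12), the error in line $l$ is $\prec d^{(l-4)/6}$.

What remains is affine in the derivatives of $\xi$, with coefficients independent of $k$. Split it into its conditional mean and a martingale difference $\zeta_j^l$. The $L^p$ norms of $\zeta_j^l$ are $O(1)$ for $l=1,2$ and $O(d^{1/3})$ for $l=3$.

Eq. (5) says that $\dot Q-2\lambda Q=-\mathbb E_\beta\ell_P(Q,P)$. So the terms containing $X_j^{l+1}$ in Eqs. (11) and (13) nearly cancel. Their total coefficient is
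$$
\delta_j=\mathbb E_\beta\ell_P(Q_j,X_j^1)-\mathbb E_\beta\ell_P(Q_j,P(j/d))=O(|X_j^1-P(j/d)|).
$$
We obtain
$$
d\,(X_{j+1}^l-X_j^l)=f_l(Q_j,X_j^1,\dots,X_j^l)+\delta_jX_j^{l+1}+\zeta_j^l+e_j^l,\qquad e_j^l\prec d^{(l-4)/6},\tag{14}
$$
where $f_1=H_Q$, and $f_2,f_3$ are the right-hand sides of Eq. (9).

*Step 4: summation.* By Burkholder's inequality, the stopped partial sums of $\zeta_j^l/d$ are $\prec d^{(l-4)/6}$. The functions $f_l$ are Lipschitz near the limiting trajectory. We apply the discrete Gronwall inequality to Eq. (14) three times:

- For $l=1$, since $X_j^2=O(1)$, it gives $X_j^1-P(j/d)\prec d^{-1/2}$. Hence $\delta_j\prec d^{-1/2}$.
- For $l=2$, since $X_j^3=O(1)$, it gives $X_j^2-M(j/d)\prec d^{-1/3}$.
- For $l=3$, since $\delta_jX_j^4\prec d^{-1/6}$, it gives $X_j^3-N(j/d)\prec d^{-1/6}$.

These estimates, and safety, hold up to and including step $\tau$. Therefore $\tau>\min(n,dT)$ with probability $1-O(d^{-r})$.

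Taking $n\ge dT$ shows that $P\ge0$, since $X_j^1\ge0$. Summing Eq. (13) without differentiating gives $\phi_j(Q_j)\to\Phi$ for $j=\lfloor dT\rfloor$. At this step $Q_j=O(1/d)$, so as in Step 1 we may replace $Q_j$ by $0$. This proves Eq. (10). ∎

### B.3 Proof of Theorem 3.2

We prove two statements.

**(i)** If $\Gamma(z)>\gamma$, then $\Pr(S_n\succ0)\to1$.

**(ii)** If $\Gamma(z)\le\gamma$, then $\Pr(S_n\succeq\epsilon I)\to0$ for every $\epsilon>0$.

Together with $\sigma_{\min}\le1\le\sigma_{\max}$, they imply the theorem, where for now $\inf\emptyset=\infty$ and $\sup\emptyset=0$. For (i), choose $q<q_*$ with $T(q)>\gamma$ and apply Lemmas B.1 and B.2.

For (ii), suppose that the event $\mathcal E=\{S_n\succeq\epsilon I\}$ has probability bounded below along a subsequence. On $\mathcal E$, every $S_j\succeq\epsilon I$. Take any $q<q_*$, so that $T=T(q)<\gamma$, and let $j=\lfloor dT\rfloor$. We bound the orbit by constants independent of $q$.

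*The terminal value of $M$.* On $\mathcal E$, Eq. (6) gives
$$
0\preceq W_j\preceq(2+z/\epsilon)\beta_{\max}^2K^\top K .
$$
Also $\mathbb E\|K^\top K\|_F^2=n+n(n-1)/d=O(d)$. By Markov's inequality, $\operatorname{tr}(W_j^2)/d\le C$ with probability bounded below. Eq. (10) gives $0\le M(T)\le C$.

*The energy.* On $\mathcal E$, the Schur complement $|z-1|-a^2k^\top W_jk$ of $S_j$ in $S_{j+1}$ is at least $\epsilon$. By Eqs. (2) and (10), it converges to $|z-1|-P(T)$. Since $H$ is conserved, $H\le\log(1/\epsilon)$ along the orbit.

*The coordinate $Q$.* Safety and Eq. (7) give $0\le Q\le1/(\min(1,z)\beta_{\min}^2)$.

*The coordinate $P$.* If $z>1$, then $0\le P<z$. Let $z<1$. Since $T'(q)>0$, each nearby $z'$ has a regular orbit of the same duration, depending smoothly on $z'$. Differentiating $\Phi$ along this family and using Eq. (5),
$$
\frac{d\Phi}{dz}=\int_0^TH_z\,dt+\big[P\,\partial_zQ\big]_0^T=\int_0^TH_z\,dt .
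$$
The boundary term vanishes because $P(0)=0$ and $Q(T)=0$ throughout the family.

On $\mathcal E$, lowering $z$ to $z'$ increases $\log\det S_j$ by at most $j(z-z')/\epsilon$. Eq. (10) gives $\Phi(z)-\Phi(z')\le T(z-z')/\epsilon$, and therefore
$$
\int_0^T\mathbb E_\beta\frac{1+\beta^2Q(1+QP)}{D_\beta}\,dt=\int_0^TH_z\,dt\le\frac T\epsilon .\tag{15}
$$
Since $|\dot P|\le C(1+P)(1+\mathbb E_\beta D_\beta^{-1})$, Gronwall's inequality bounds $P$.

*Conclusion.* Each $D_\beta$ is now bounded above, while $\mathbb E_\beta\log D_\beta=-H-2\lambda QP$ is bounded below. Because $\nu$ has finite support, each $D_\beta$ is bounded away from zero. So all orbits with $q<q_*$ lie in one compact subset of $\Omega$. Lemma B.1(a) makes $q_*$ regular, contrary to Lemma B.1(b). ∎

### B.4 Proof of Theorem 3.1

Let $z=\sigma^2$ and $p(w)=w^2+\varsigma\beta(2-\beta)w+\beta^2z$, so that $p(\beta^2zQ)=\beta^2z\,r_\beta(Q)$. This polynomial is positive on $[0,|z-1|]$. For $z<1$, the reason is that $c>-1$. For $z>1$, use
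$$
p(w)=(w+\beta)^2+\beta^2(z-1-w).
$$

*The orbits.* Here $H=-\log D_\beta$, so $D_\beta$ keeps its initial value $|z-1|-\beta^2zq$. Hence $P=\beta^2z(q-Q)/r_\beta(Q)$ and $\dot Q=-r_\beta(Q)/D_\beta$. With $w=\beta^2zq$ and $u=\beta\sigma q$,
$$
T(q)=(|z-1|-w)\int_0^w\frac{ds}{p(s)}=(h-u)\int_0^u\frac{ds}{1+2cs+s^2}=:f(u).\tag{16}
$$
Differentiating twice,
$$
f''(u)=-\frac{2\,[1+c(u+h)+uh]}{(1+2cu+u^2)^2}.
$$
The bracket is affine in $u$ and positive at $u=h$. So $f$ is concave, or convex and then concave. Since $f'(0)>0>f'(h)$, its only critical point is its maximum. Thus $\Gamma(\sigma^2)=G_\beta(\sigma)$.

*Monotonicity.* Fix $w$ in Eq. (16). For $z<1$, the expression is strictly decreasing in $z$. For $z>1$, put $x=z-1-w$. The expression becomes
$$
\int_0^w\frac{x\,ds}{(s+\beta)^2+\beta^2(w-s)+\beta^2x},
$$
which is strictly increasing in $x$. So the continuous function $G_\beta$ strictly increases as $\sigma$ moves away from $1$. It tends to $0$ as $\sigma\to1$, since $h\to0$.

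*The ends of the range.* As $\sigma\to\infty$, we have $c\to0$ and $G_\beta\sim\pi h/2\sim\pi\sigma/(2\beta)$. At the lower end there are three cases.

- If $\beta<2$ and $\sigma\downarrow1-\beta/2$, then $c\to-1$ and $h\to(4-\beta)/(4-2\beta)>1$. Hence $G_\beta\to\infty$.
- If $\beta=2$, then $c=0$ and $G_2(\sigma)=G_2(1/\sigma)$.
- If $\beta>2$ and $z\to0$, then $\int_0^wds/p(s)\sim\log(1/z)/(\beta(\beta-2))$ for every fixed $w\in(0,1]$. Hence $G_\beta\sim\log(1/z)/(\beta(\beta-2))$.

This gives the existence, uniqueness, continuity and asymptotics of $\sigma_\pm$. Convergence follows from Theorem 3.2. ∎

**The limiting distribution.** Let $n=\lfloor\gamma d\rfloor$ and $\sigma>\sigma_+$, and let $u$ be the least positive solution of $f(u)=\gamma$. Evaluating $\Phi$ on the orbit above gives
$$
\frac1n\log\det(\sigma^2I-A^\top A)\to\log\big(\beta\sigma(h-u)\big)+\frac1\gamma\int_0^u\frac{(u-s)\,ds}{1+2cs+s^2}.
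$$
Since the spectrum is bounded, these logarithmic potentials determine its limiting distribution.

### B.5 Proof of Corollary 3.1

*Upper edge.* Scalar decay is a diagonal similarity, so $\|A-I\|\le\beta_{\max}e^{\lambda n/d}\|L\|$. Theorem 3.1 then gives $z_+<\infty$.

If $\lambda=0$, then $\|A-I\|\ge\beta_{\min}\|L\|\ge\beta_{\min}(n/d-1)/2$, because $KK^\top=I+L+L^\top$ has norm at least $n/d$. So $z_+$ is unbounded in $\gamma$.

If $\lambda>0$, divide the tokens into consecutive groups of $d$. With probability tending to one, each diagonal block of $A$ and each group's key matrix has norm $O(1)$, by Theorem 3.1 and the same identity. A block $i$ positions below the diagonal then has norm $O(e^{-\lambda(i-1)})$. Summing over block diagonals bounds $z_+$ independently of $\gamma$.

*Lower edge.* Put $\omega=2\lambda+\mathbb E\,\beta(2-\beta)$. With $\varsigma=-1$, the function $H$ extends smoothly to $z=0$, where
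$$
H=P(1-\omega Q)+O(P^2).
$$
At $z=0$ the orbits have $P=M=0$ and $\dot Q=\omega Q-1$. Those that reach $Q=0$ are regular, and their durations cover $(0,\infty)$. By continuous dependence and Lemma B.1(b), $\Gamma(z)\to\infty$ as $z\to0$. Hence $z_->0$.

Let $\omega\le0$, and suppose that $z_-\ge2\epsilon$ for all $\gamma$. The derivation of Eq. (15) then applies to every regular orbit with $z<\epsilon$. Letting $z\to0$ gives
$$
\int_0^T(1+Q\,\mathbb E\beta^2)\,dt\le T/\epsilon
$$
for every duration $T$. But $\dot Q\le-1$ gives $Q(t)\ge T-t$, which is a contradiction for large $T$.

Let $\omega>0$, and fix a small $z>0$. While $0\le Q\le2/\omega$ and $|P|,|M|$ are small,
$$
\dot Q=\omega Q-1+O(z+|P|),\qquad\dot P=-\omega P+O(z+P^2),\qquad\dot M=-2\omega M+O(z+P^2+M^2).
$$
So $|P|,|M|\le Cz$ for as long as the orbit stays in this strip.

The maximum of $Q$ on an orbit is continuous in $q\in(0,q_*)$, and it is small for small $q$. It cannot lie in $[3/(2\omega),2/\omega]$, where $\dot Q>0$. All these orbits therefore stay in one compact subset of $\Omega$, with bounded $M$. Lemma B.1 forces $\Gamma(z)=\infty$, so $z_-\ge z$ for every $\gamma$. ∎

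### B.6 Proof of Lemma 3.2

For an interval $J$ of tokens, let $K_J$ be its key matrix. We use the estimate
$$
\big\|K_J^\top K_J-|J|\Sigma\big\|\le C\big(\sqrt{\Lambda|J|\,\|\Sigma\|}+\Lambda\big).\tag{17}
$$
For any law of unit keys, it holds with $\Lambda=\log(nd)$ and failure probability at most $n^{-3}$, by the matrix Bernstein inequality [17, Thm. 5.4.1]. For spherical keys, it holds with $\Lambda=1$ and failure probability at most $2e^{-d}$ [17, Thm. 4.6.1].

Assume first that $\mu/\log^2(nd)\to\infty$. Eq. (17) holds for all intervals with probability tending to one. Fix a power of two $m$, and bisect the tokens repeatedly into $m$ nearly equal intervals. Let $E_m$ be the strictly lower triangular all-ones matrix, which has norm
$$
\|E_m\|=\frac1{2\sin(\pi/(4m-2))}\sim\frac{2m}\pi .
$$

By polar decomposition of each $K_J$, the part of $L$ between different intervals has the same norm as $R(E_m\otimes I)R$. Here $R$ is block diagonal with blocks $(K_J^\top K_J)^{1/2}$. By Eq. (17) and the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, each block is within $o(\sqrt\mu)$ of $(n\Sigma/m)^{1/2}$. This part of $L$ therefore has norm $\mu\|E_m\|/m+o(\mu)$.

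Continue bisecting inside the intervals. Level $i$ contributes blocks $K_JK_{J'}^\top$ in disjoint rows and columns, so by Eq. (17) it has norm $O(2^{-i}\mu+\Lambda)$. The remaining levels sum to
$$
O(\mu/m+\Lambda\log n)=O(\mu/m)+o(\mu).
$$
Letting $n\to\infty$ and then $m\to\infty$ proves the first case.

For spherical keys it remains to treat $\mu\to\infty$ with $\mu\le\log^3n$. Then $d\ge n/\log^3n$, and Eq. (17) holds for all intervals with $\Lambda=1$. Stop bisecting when the intervals have length at most $d$, which takes $O(\log\mu)$ levels. By Lemma B.2 with $\beta=1$, $\lambda=0$ and $\Gamma(z)>1$, the $O(\mu)$ remaining diagonal blocks all have norm $O(1)$ with probability tending to one. The remainder is now $O(\mu/m+\log\mu)$, and the same argument applies. ∎
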